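# A Short Proof of Strong Convergence of Regularization Methods for Split Equality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Tuyen's strong convergence theorems for the implicit and explicit Tikhonov regularization of a consistent system of split equality problems in real Hilbert spaces. The regularizing operators are strongly monotone; they are hemicontinuous for the implicit method and Lipschitz for the explicit one. Both theorems follow from one penalty inequality, which is valid on the whole space and comes from a nested sequence of convex sets. The proof also removes a boundedness assumption from the first theorem and weakens the conditions on the parameters in the second.

**Keywords** Hilbert space · Split equality problem · Tikhonov regularization · Penalty function · Strong convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 65J20 · 90C25

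## 1 Introduction

Given real Hilbert spaces $H_1,H_2,H$, nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, and bounded linear operators $A:H_1\to H$ and $B:H_2\to H$, Moudafi's *split equality problem* [11] asks for
$$x\in C \text{ and } y\in Q \text{ with } Ax=By. \tag{1.1}$$
When $B$ is the identity, this is the split feasibility problem of Censor and Elfving [4]. Problem (1.1) is ill-posed in general, and Tikhonov regularization is a standard way of selecting a solution and approximating it in norm (see, e.g., [13]).

Tuyen [15] considered finite systems of such problems, regularized by strongly monotone operators that need not be gradients. The main results there are the strong convergence of an implicit method [15, Theorem 3.1] and of an explicit method [15, Theorem 3.5]. The first proof passes through boundedness, weak cluster points, the demiclosedness principle and weak convergence. The second bounds the iterates by a contraction estimate, estimates the distance between consecutive regularized solutions, and shows that the iterates track these solutions.

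Two more direct arguments are known for methods of this kind. The first is that of Maingé [8] (see also [2, 12]). It bounds the iterates, selects a subsequence along which the distance to the solution essentially fails to decrease, and examines its weak cluster points. The second, which is closest to ours, is the Lyapunov argument of Cominetti, Peypouquet and Sorin [5], adapted to the regularized gradient projection method by May [9]. May already has essentially the parameter conditions used below, for a regularizer that is a gradient and for decreasing regularization parameters. That proof uses the weak convergence of the regularized minimizers and a descent estimate showing that the steps are square summable.

In this paper, we derive both theorems of [15] from the single inequality (3.6). Since it holds at every point of the space, we need no preliminary bound on the iterates, no subsequences, no demiclosedness and no descent estimate. Nor does the explicit theorem use the convergence of the implicit method. Apart from basic facts on projections, the only result we quote is the Browder–Minty theorem, which serves, as in [15], to solve the regularized equation.

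The inequality has several antecedents. It expresses the convergence of optimal values in the classical exterior penalty method, which also drives [5, 9]. We apply this principle to a quadratic function obtained by freezing the regularizing operator at the solution. Such freezing is used by Suzuki [14] and by Aoyama and Kimura [1] to reduce other methods to Halpern's. Uniform estimates for approximate fixed points in a bounded set replace weak compactness arguments in the work of Kohlenbach [7] and of Ferreira, Leuştean and Pinto [6]. Our contribution is to combine these ideas in one global estimate with an elementary proof.

## 2 Preliminaries

Let $X$ be a real Hilbert space and let $K\subset X$ be nonempty, closed and convex. The metric projection $P_K$ is nonexpansive, the distance function $z\mapsto\|z-P_Kz\|$ is convex and continuous, and
$$\langle z-P_Kz,\,u-P_Kz\rangle\le 0\qquad \forall z\in X,\ \forall u\in K. \tag{2.1}$$

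**Definition 2.1** An operator $U:X\to X$ is

a) *$\gamma$-strongly monotone*, where $\gamma>0$, if $\langle Uz-Uu,z-u\rangle\ge\gamma\|z-u\|^2$ for all $z,u\in X$, and *monotone* if this holds with $\gamma=0$;

b) *hemicontinuous* if $U(z+tu)\rightharpoonup Uz$ as $t\to0^+$, for all $z,u\in X$.

The following is the strongly monotone case of the Browder–Minty theorem.

**Lemma 2.2** [3, 10] *A hemicontinuous and strongly monotone operator $U:X\to X$ has exactly one zero.*

The next lemma is a classical form of weak compactness. In a Hilbert space it has a direct metric proof.

**Lemma 2.3** *Nonempty bounded closed convex sets $E_1\supset E_2\supset\cdots$ in $X$ have a common point.*

*Proof* Let $v_k=P_{E_k}0$. For $m\ge k$ we have $v_m\in E_k$, so (2.1) gives
$$\|v_m-v_k\|^2\le\|v_m\|^2-\|v_k\|^2.$$
The bounded sequence $\{\|v_k\|^2\}$ is therefore nondecreasing and convergent. Hence $\{v_k\}$ is Cauchy, and its limit lies in every $E_k$. □

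## 3 Main Results

Let $H_1,H_2,H$ be real Hilbert spaces. For $i=1,\dots,N$, let $C_i\subset H_1$ and $Q_i\subset H_2$ be nonempty closed convex sets, let $A_i:H_1\to H$ and $B_i:H_2\to H$ be bounded linear operators, and let $b_i\in H$. We assume throughout that
$$\Omega=\Big\{(x,y)\in\bigcap_{i=1}^N(C_i\times Q_i):\ A_ix-B_iy=b_i,\ i=1,\dots,N\Big\}\ne\emptyset,$$
and that $S:H_1\to H_1$ and $T:H_2\to H_2$ are hemicontinuous and strongly monotone, with constants $\gamma_S$ and $\gamma_T$.

We work in the Hilbert space $X=H_1\times H_2$. For $z=(x,y)$, put
$$K_i=C_i\times Q_i,\qquad D_iz=A_ix-B_iy,\qquad Fz=(Sx,Ty).$$
Then $P_{K_i}z=(P_{C_i}x,P_{Q_i}y)$ and $D_i^*v=(A_i^*v,-B_i^*v)$. The operator $F$ is hemicontinuous and $\gamma$-strongly monotone with $\gamma=\min\{\gamma_S,\gamma_T\}$. We seek a point $p=(x^*,y^*)\in\Omega$ satisfying the variational inequality
$$\langle Fp,u-p\rangle\ge0\qquad\forall u\in\Omega, \tag{3.1}$$
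which is [15, (3.3)].

Define
$$Gz=\sum_{i=1}^N\big(z-P_{K_i}z+D_i^*(D_iz-b_i)\big),\qquad r(z)=\sum_{i=1}^N\big(\|z-P_{K_i}z\|^2+\|D_iz-b_i\|^2\big). \tag{3.2}$$
The function $r$ is nonnegative, convex and continuous, and it vanishes exactly on the convex set $\Omega$. For $u\in\Omega$, we have $\langle z-P_{K_i}z,z-u\rangle\ge\|z-P_{K_i}z\|^2$ by (2.1), and $D_i(z-u)=D_iz-b_i$. Hence
$$\langle Gz,z-u\rangle\ge r(z)\qquad\forall z\in X,\ \forall u\in\Omega. \tag{3.3}$$
The triangle and Cauchy–Schwarz inequalities give
$$\|Gz\|^2\le \ell\, r(z),\qquad\text{where}\quad \ell=N+\sum_{i=1}^N\big(\|A_i\|^2+\|B_i\|^2\big). \tag{3.4}$$

The operator $G$ is continuous and monotone, because each $I-P_{K_i}$ and each $D_i^*D_i$ is. By Lemma 2.2, $G+\alpha F$ has exactly one zero $z_\alpha$ for every $\alpha>0$. Substituting $Gz_\alpha=-\alpha Fz_\alpha$ in (3.3), we get
$$\alpha^{-1}r(z_\alpha)+\langle Fz_\alpha,z_\alpha-u\rangle\le0\qquad\forall u\in\Omega. \tag{3.5}$$

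Both convergence theorems rest on the following proposition.

**Proposition 3.1**

i) *The variational inequality (3.1) has exactly one solution $p\in\Omega$.*

ii) *For every $\delta>0$ there is $M>0$ such that*
$$\lambda r(z)+\langle Fz,z-p\rangle\ge\frac\gamma2\big(\|z-p\|^2-\delta\big)\qquad\forall z\in X,\ \forall\lambda\ge M. \tag{3.6}$$

*Proof* For $u\in\Omega$ and $k=1,2,\dots$, let
$$h_{k,u}(z)=k\,r(z)+\langle Fu,z-u\rangle+\frac\gamma2\|z-u\|^2.$$
This function is convex and continuous, and tends to $\infty$ as $\|z\|\to\infty$. Its sublevel sets are thus bounded, closed and convex, and they shrink as $k$ grows. By strong monotonicity,
$$k\,r(z)+\langle Fz,z-u\rangle\ge h_{k,u}(z)+\frac\gamma2\|z-u\|^2. \tag{3.7}$$

i) By (3.5) and (3.7), the set $\{z: h_{k,u}(z)\le0\ \ \forall u\in\Omega\}$ contains $z_{1/k}$. Lemma 2.3 gives a point $p$ lying in all these sets. As $k$ is arbitrary, $r(p)=0$. So $p\in\Omega$, and $\langle Fu,u-p\rangle\ge0$ for all $u\in\Omega$. Following Minty, replace $u$ by $p+t(u-p)$ with $0<t<1$, divide by $t$ and let $t\to0^+$. Hemicontinuity yields (3.1). If $p'$ is also a solution, then $\gamma\|p-p'\|^2\le\langle Fp-Fp',p-p'\rangle\le0$.

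ii) The sets $E_k=\{z:h_{k,p}(z)\le-\gamma\delta/2\}$ have no common point. Indeed, such a point would satisfy $r(z)=0$ and so lie in $\Omega$, where $h_{k,p}\ge0$ by (3.1). By Lemma 2.3, some $E_M$ is empty, that is, $h_{M,p}>-\gamma\delta/2$ on $X$. Now (3.7) gives (3.6) for $\lambda=M$, and hence for all $\lambda\ge M$. □

### 3.1 Implicit Iterative Method

Given positive numbers $\alpha_n$, the implicit method of [15] defines $(x_n,y_n)$ by
$$\begin{aligned}
\sum_{i=1}^N\big(x_n-P_{C_i}x_n+A_i^*(A_ix_n-B_iy_n-b_i)\big)+\alpha_nSx_n&=0,\\
\sum_{i=1}^N\big(y_n-P_{Q_i}y_n-B_i^*(A_ix_n-B_iy_n-b_i)\big)+\alpha_nTy_n&=0.
\end{aligned} \tag{3.8}$$

**Theorem 3.2** *Let $\Omega\neq\emptyset$, and let $S$ and $T$ be hemicontinuous and strongly monotone.*

i) *For every $n$, exactly one pair $(x_n,y_n)$ satisfies (3.8).*

ii) *If $\alpha_n\to0$, then $(x_n,y_n)$ converges strongly to the unique solution $p=(x^*,y^*)\in\Omega$ of (3.1).*

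*Proof* i) The system reads $(G+\alpha_nF)(x_n,y_n)=0$, so its only solution is $z_{\alpha_n}$.

ii) Let $\delta>0$ and take $M$ from Proposition 3.1. As soon as $\alpha_n\le1/M$, inequality (3.5) with $u=p$ and inequality (3.6) with $\lambda=1/\alpha_n$ give $\|z_{\alpha_n}-p\|^2\le\delta$. □

**Remark 3.3** Theorem 3.2 is [15, Theorem 3.1] without the assumption that $S$ and $T$ are bounded on bounded sets. We do not need the estimate of [15, Theorem 3.2], but it follows at once. Pairing the identity
$$(G+\alpha F)z_\alpha-(G+\alpha F)z_\beta=(\beta-\alpha)Fz_\beta$$
with $z_\alpha-z_\beta$ gives $\gamma\alpha\|z_\alpha-z_\beta\|\le|\alpha-\beta|\,\|Fz_\beta\|$.

### 3.2 Explicit Iterative Method

Given positive numbers $\alpha_n,\varepsilon_n$ and any $(d_0,e_0)\in X$, the explicit method of [15] is
$$\begin{aligned}
d_{n+1}&=d_n-\varepsilon_n\Big[\sum_{i=1}^N\big(d_n-P_{C_i}d_n+A_i^*(A_id_n-B_ie_n-b_i)\big)+\alpha_nSd_n\Big],\\
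e_{n+1}&=e_n-\varepsilon_n\Big[\sum_{i=1}^N\big(e_n-P_{Q_i}e_n-B_i^*(A_id_n-B_ie_n-b_i)\big)+\alpha_nTe_n\Big].
\end{aligned}$$
With $w_n=(d_n,e_n)$, it becomes
$$w_{n+1}=w_n-\varepsilon_n(Gw_n+\alpha_nFw_n). \tag{3.9}$$

**Theorem 3.4** *Let $\Omega\ne\emptyset$, and let $S$ and $T$ be Lipschitz and strongly monotone. With $\ell$ as in (3.4), suppose that*
$$\alpha_n\to0,\qquad\sum_n\varepsilon_n\alpha_n=\infty,\qquad\limsup_{n\to\infty}\varepsilon_n<\frac2\ell. \tag{3.10}$$
*Then $(d_n,e_n)$ converges strongly to the unique solution $p=(x^*,y^*)\in\Omega$ of (3.1).*

*Proof* Put $s_n=\|w_n-p\|^2$ and $t_n=\varepsilon_n\alpha_n$, so that $t_n\to0$. If $L$ is a Lipschitz constant of $F$, then
$$\|Fw_n\|^2\le\big(\|Fp\|+L\sqrt{s_n}\big)^2\le(\|Fp\|^2+L^2)(1+s_n).$$
Choose $\theta\in(0,1)$ with $(1+\theta)\ell\varepsilon_n\le2(1-\theta)$ for all large $n$, and let $\mu=(1+1/\theta)(\|Fp\|^2+L^2)$. For these $n$, (3.4) gives
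$$\begin{aligned}
\|w_{n+1}-w_n\|^2&\le(1+\theta)\varepsilon_n^2\|Gw_n\|^2+(1+1/\theta)t_n^2\|Fw_n\|^2\\
&\le2(1-\theta)\varepsilon_nr(w_n)+\mu t_n^2(1+s_n).
\end{aligned}$$
Together with (3.3), this yields
$$\begin{aligned}
s_{n+1}&=s_n-2\varepsilon_n\langle Gw_n,w_n-p\rangle-2t_n\langle Fw_n,w_n-p\rangle+\|w_{n+1}-w_n\|^2\\
&\le s_n-2t_n\Big[\frac{\theta}{\alpha_n}r(w_n)+\langle Fw_n,w_n-p\rangle\Big]+\mu t_n^2(1+s_n).
\end{aligned} \tag{3.11}$$

Let $\delta>0$ and take $M$ from Proposition 3.1. Choose $m$ so that, for all $n\ge m$, (3.11) holds and
$$\theta/\alpha_n\ge M,\qquad \mu t_n\le\frac\gamma2\min\{1,\delta\},\qquad\gamma t_n\le2.$$
Applying (3.6) to the bracket in (3.11), we obtain $s_{n+1}\le s_n-\gamma t_n(s_n-\delta)+\frac\gamma2t_n(\delta+s_n)$, that is,
$$s_{n+1}-3\delta\le\Big(1-\frac{\gamma t_n}2\Big)(s_n-3\delta)\qquad\forall n\ge m.$$
The factors $1-\gamma t_n/2$ are nonnegative, so
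$$s_{n+1}-3\delta\le(s_m-3\delta)\prod_{j=m}^n\Big(1-\frac{\gamma t_j}{2}\Big).$$
The product tends to $0$ because $\sum_j t_j=\infty$. Hence $\limsup_n s_n\le3\delta$ for every $\delta>0$, and $w_n\to p$. □

**Remark 3.5** Theorem 3.4 contains [15, Theorem 3.5]. Conditions (C1) and (C2) there are the first two conditions in (3.10). Condition (C3) is $\varepsilon_n/\alpha_n\to0$, which with (C1) gives $\varepsilon_n\to0$ and hence the third. The step-size restriction (C) and the condition (C4), namely $|\alpha_{n+1}-\alpha_n|/(\varepsilon_n\alpha_n^2)\to0$, are not needed. For example, (3.10) allows $\varepsilon_n=1/\ell$ and $\alpha_n=1/(n+1)$.

## 4 Relaxed Iterative Methods

The same argument gives the convergence of the relaxed methods of [15, Section 4]. In this section, suppose that
$$C_i=\{x\in H_1:c_i(x)\le0\},\qquad Q_i=\{y\in H_2:q_i(y)\le0\},$$
where $c_i$ and $q_i$ are real-valued lower semicontinuous convex functions whose subdifferentials are nonempty and bounded on bounded sets. At $z=(x,y)$, choose any $\xi_i\in\partial c_i(x)$ and $\eta_i\in\partial q_i(y)$, and put
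$$\widetilde C_i=\{x':c_i(x)+\langle\xi_i,x'-x\rangle\le0\},\qquad \widetilde Q_i=\{y':q_i(y)+\langle\eta_i,y'-y\rangle\le0\}.$$
Define $\widetilde Gz$ and $\widetilde r(z)$ by (3.2), with $K_i$ replaced by the set $\widetilde C_i\times\widetilde Q_i$ built at $z$ itself.

**Theorem 4.1** *In this setting, let $\Omega\ne\emptyset$, let $S$ and $T$ be hemicontinuous and strongly monotone, and let $p$ solve (3.1). For positive $\alpha_n,\varepsilon_n$ and any choices of subgradients, the following hold.*

i) *If $\alpha_n\to0$ and the points $v_n\in X$ satisfy $\widetilde Gv_n+\alpha_nFv_n=0$, then $v_n\to p$.*

ii) *If $S$ and $T$ are Lipschitz, (3.10) holds and $w_{n+1}=w_n-\varepsilon_n(\widetilde Gw_n+\alpha_nFw_n)$, then $w_n\to p$.*

*Proof* The convergence proofs of Theorems 3.2 and 3.4 use $G$ and $r$ only through (3.3), (3.4) and (3.6) at the current point. The first two hold for $\widetilde G$ and $\widetilde r$ as before, since $\widetilde C_i\times\widetilde Q_i$ is closed and convex and contains $\Omega$. It remains to prove (3.6) for $\widetilde r$, with $M$ independent of the chosen subgradients.

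Let $V=\{z:\|z-p\|\le2\|Fp\|/\gamma\}$. For $z\notin V$ no penalty is needed, because
$$\langle Fz,z-p\rangle\ge\gamma\|z-p\|^2-\|Fp\|\,\|z-p\|\ge\frac\gamma2\|z-p\|^2.$$
Let $\kappa\ge1$ bound the norms of all possible $\xi_i,\eta_i$ for $z\in V$. For such $z$,
$$c_i(x)\le\langle\xi_i,x-P_{\widetilde C_i}x\rangle\le\kappa\|x-P_{\widetilde C_i}x\|,$$
and similarly for $q_i$. Therefore $\rho\le\kappa^2\,\widetilde r$ on $V$, where
$$\rho(z)=\sum_{i=1}^N\big(\max\{c_i(x),0\}^2+\max\{q_i(y),0\}^2+\|D_iz-b_i\|^2\big).$$
The function $\rho$ is nonnegative, convex and lower semicontinuous, and vanishes exactly on $\Omega$. These are the only properties of $r$ used to prove Proposition 3.1 ii). So (3.6) holds for $\rho$ with some constant $M'$, and hence for $\widetilde r$ with $M=\kappa^2M'$. □

**Remark 4.2** Part ii) contains [15, Theorem 4.2], with the relaxed sets built at the current iterate. Part i) gives the convergence assertion of [15, Theorem 4.1]. That theorem also asserts that the relaxed implicit equation has exactly one solution, which we do not claim. Since the relaxed sets depend on the unknown, uniqueness can in fact fail. Take $H_1=H_2=H=\mathbb R$, $N=1$, $A_1=B_1=0$, $b_1=0$ and
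$$c_1(x)=\max\{x,2x-1\},\qquad q_1(y)=y,\qquad Sx=x-\tfrac74,\qquad Ty=y.$$
Then both $(7/8,0)$ and $(9/8,0)$ solve $\widetilde Gz+Fz=0$.
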